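# Random-Path Sliced Wasserstein Is a Semi-Metric: A Proof by Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Zhang, Le and Ho (2024) proved that the random-path projection sliced Wasserstein distance (RPSW) and its importance weighted version (IWRPSW) are semi-metrics, and that RPSW obeys a quasi-triangle inequality. The substantial step is that one-dimensional projections determine a measure, for which they invoke the injectivity of the Fourier transform. We prove the full theorem without quoting that result or the Cramér–Wold theorem. They are replaced by one identity for the product of two signs, which follows from rescaling two variables. The identity shows that measures agreeing on all half-spaces still do so after restriction to a half-space, and $d$ restrictions reach an orthant. We also show by example that the ordinary triangle inequality can fail.

## 1. Introduction

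The sliced Wasserstein (SW) distance (Bonneel et al., 2015) compares two probability measures on $\mathbb R^d$ by averaging transport costs between their projections to lines. Nguyen et al. (2024) draw the line near the direction of $X-Y$, where $X$ and $Y$ are samples from the two measures. Their Theorem 1 establishes the metric properties of the two resulting distances, RPSW and IWRPSW.

The only property that needs real work is the identity of indiscernibles: two different measures must have a projection in which they differ. This is the theorem of Cramér and Wold (1936). Following Bonnotte (2013), Nguyen et al. deduce it from Fourier uniqueness, as do Nadjahi et al. (2020) for general sliced divergences. The deduction is brief because the cited theorem carries the difficulty. That theorem is usually proved by an inversion formula, by Stone–Weierstrass approximation, or by Gaussian smoothing (see Döbler, 2021).

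Proofs of the Cramér–Wold theorem without Fourier analysis also exist. Walther (1997) gave one based on Gaussian calculations. The simplest one we know is due to Lyons and Zumbrun (2018). They use Crofton's measure to recover the average distance to each point. They then recover the measure by applying a power of the Laplacian through Green's identity, after reducing even dimensions to odd ones.

We instead pass directly from one half-space to the intersection of two. This step concerns only two real numbers, whatever the dimension, and it can be iterated.

**Contribution.**

1. We prove that half-spaces determine a measure using one scaling identity, Fubini's theorem and bounded convergence. No transform, smoothing, approximation theorem or differential operator appears, and no constant has to be evaluated.
2. We obtain a self-contained proof of Theorem 1 of Nguyen et al. (2024) for all parameter values, treating RPSW and IWRPSW together.
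3. As a complement, we show that both distances can violate the ordinary triangle inequality, a question left open in that paper.

**Organization.** Section 2 recalls the definitions, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs, and Appendix B records the origins of the ideas.

**Notations.** We write $\mathbb S^{d-1}$ for the unit sphere and $\mathcal P_p(\mathbb R^d)$ for the Borel probability measures with finite $p$-th moment. The image of $\mu$ under $x\mapsto\theta^\top x$ is $\theta\sharp\mu$. We set $\operatorname{sgn}0=0$. A *half-space* is a set $\{u>0\}$ with $u:\mathbb R^d\to\mathbb R$ affine. Constant $u$ is allowed, so $\emptyset$ and $\mathbb R^d$ count as half-spaces.

## 2. Preliminaries

Fix $p\ge1$, $d\ge1$ and $0<\kappa<\infty$.

**One-dimensional Wasserstein.** For $\alpha,\beta\in\mathcal P_p(\mathbb R)$, the quantity $W_p^p(\alpha,\beta)$ is the infimum of $\mathbb E|A-B|^p$ over couplings $A\sim\alpha$, $B\sim\beta$. Equivalently, $W_p$ is the $L^p(0,1)$ distance between the quantile functions. In particular, it is a metric.

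**Random-path slicing distribution.** Let $\sigma_\kappa(\cdot;\epsilon)$ be a probability kernel on $\mathbb S^{d-1}$ with location $\epsilon\in\mathbb S^{d-1}$. Nguyen et al. take the von Mises–Fisher (vMF) or Power Spherical (PS) law, with densities proportional to $\exp(\kappa\epsilon^\top\theta)$ and $(1+\epsilon^\top\theta)^\kappa$. We allow any kernel with the following two properties.

* **(K1)** If $\theta\sim\sigma_\kappa(\cdot;\epsilon)$, then $-\theta\sim\sigma_\kappa(\cdot;-\epsilon)$.
* **(K2)** $\sigma_\kappa(U;\epsilon)>0$ for every $\epsilon$ and every nonempty open $U\subseteq\mathbb S^{d-1}$ with $U=-U$.

The original proof uses (K1) and full support, which implies (K2). Both densities above depend only on $\epsilon^\top\theta$, which gives (K1). Both are positive on the nonempty open set $U\setminus\{-\epsilon\}$, which gives (K2), also when $d=1$.

Put $P(z)=z/\|z\|_2$ for $z\ne0$. A zero path is replaced by a fixed nonzero vector (compare Remark 1 of Nguyen et al.), so $P(0)$ is an arbitrary fixed unit vector. The random-path slicing distribution is

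$$
\sigma_{\mu,\nu}=\iint\sigma_\kappa\big(\cdot\,;P(x-y)\big)\,d\mu(x)\,d\nu(y).
$$

**RPSW and IWRPSW.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, write $w(\theta)=w_{\mu,\nu}(\theta)=W_p(\theta\sharp\mu,\theta\sharp\nu)$. Let $L\ge1$, and let $f:[0,\infty)\to(0,\infty)$ be Borel, for example increasing. With $\theta_1,\dots,\theta_L$ independent of law $\sigma_{\mu,\nu}$, define

$$
\mathrm{RPSW}_p^p(\mu,\nu)=\mathbb E\,[w(\theta_1)^p],
\qquad
\mathrm{IWRPSW}_p^p(\mu,\nu)=\mathbb E\left[\frac{\sum_{l=1}^L w(\theta_l)^p\,f(w(\theta_l)^p)}{\sum_{l=1}^L f(w(\theta_l)^p)}\right].
\tag{1}
$$

Thus RPSW is the case $L=1$ of IWRPSW. When the directions come from another pair $\mu_1,\mu_2$, write

$$
\mathrm{RPSW}_p(\mu,\nu;\mu_1,\mu_2)=\|w_{\mu,\nu}\|_{L^p(\sigma_{\mu_1,\mu_2})}.
$$

## 3. Metricity of Random-Path Projection Sliced Wasserstein

Section 3.1 presents the replacement for Fourier uniqueness, and Section 3.2 applies it.

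### 3.1 From Half-Spaces to Orthants

The indicator of a quadrant is $\frac14(1+\operatorname{sgn}u)(1+\operatorname{sgn}v)$ away from its boundary. Half-spaces account for every term of this product except $\operatorname{sgn}u\,\operatorname{sgn}v$. The following identity supplies that term.

**Lemma 1.** *There is a constant $0<c<\infty$ such that, for all $u,v\in\mathbb R$,*

$$
\int_0^\infty\!\!\int_0^\infty\Big(\mathbf 1\{|su+tv|>1\}-\mathbf 1\{|su-tv|>1\}\Big)\frac{ds}{s}\frac{dt}{t}
=c\,\operatorname{sgn}u\,\operatorname{sgn}v.
\tag{2}
$$

*For fixed $u,v$, the integrand does not change sign.*

**Lemma 2 (Cramér–Wold).** *A finite signed Borel measure on $\mathbb R^d$ that vanishes on all half-spaces is zero.*

Both lemmas are proved from scratch in Appendices A.1 and A.2.

### 3.2 Topological Properties

**Theorem 1 (Nguyen et al., 2024).** *For all $p,d,\kappa,L,f$ as in Section 2, $\mathrm{RPSW}_p$ and $\mathrm{IWRPSW}_p$ are semi-metrics on $\mathcal P_p(\mathbb R^d)$: they are finite, non-negative and symmetric, and they vanish exactly when their arguments coincide. Moreover, for all $\mu_1,\mu_2,\mu_3\in\mathcal P_p(\mathbb R^d)$,*

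$$
\mathrm{RPSW}_p(\mu_1,\mu_2)\le\mathrm{RPSW}_p(\mu_1,\mu_3;\mu_1,\mu_2)+\mathrm{RPSW}_p(\mu_3,\mu_2;\mu_1,\mu_2).
$$

Appendix A.3 proves the theorem. The next result, which that proof does not use, shows that "semi-metrics" cannot be replaced by "metrics".

**Proposition 1.** *Let $d\ge2$, fix any $p,L,f$, and use the vMF or PS kernel. For all sufficiently large $\kappa$, both $\mathrm{RPSW}_p$ and $\mathrm{IWRPSW}_p$ violate the triangle inequality.*

The example, in Appendix A.4, has five atoms in total.

## 4. Conclusion

The semi-metric property of RPSW and IWRPSW comes down to two facts. Distinct measures differ on a half-space, and the slicing distribution charges every nonempty symmetric open set of directions. Identity (2) reduces the first fact to the scale invariance of $ds/s$. Since Lemma 2 needs no moments or densities, it can also replace the Fourier step for other distances built from linear slices.

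---

# Supplement

## A. Proofs

### A.1 Proof of Lemma 1

Both the integrand and the right side of (2) are odd in $u$ and odd in $v$, so we may assume $u,v>0$. Rescaling $s$ and $t$ preserves $ds/s$ and $dt/t$, so we may assume $u=v=1$.

The integrand is now the indicator of $\{|s-t|\le1<s+t\}$, so it does not change sign. For fixed $s$, this condition describes an interval of $t$ with endpoints $|1-s|$ and $1+s$. The integral is therefore

$$
c=\int_0^\infty\frac1s\log\frac{1+s}{|1-s|}\,ds.
$$

The last integrand is positive, is bounded near $0$, has a logarithmic singularity at $1$, and is $O(s^{-2})$ at infinity. Hence $0<c<\infty$. $\square$

### A.2 Proof of Lemma 2

Let $\rho$ vanish on all half-spaces, and let $u,v$ be affine functions on $\mathbb R^d$. Each set $\{|su\pm tv|>1\}$ is a disjoint union of two half-spaces, so $\rho$ vanishes on it. Integrating (2) against $\rho$ gives

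$$
\int\operatorname{sgn}u\,\operatorname{sgn}v\,d\rho=0.
$$

Fubini's theorem applies because, by Lemma 1, the absolute integral is at most $c\,|\rho|(\mathbb R^d)$. The functions $1$, $\operatorname{sgn}u$ and $\operatorname{sgn}v$ also integrate to zero, being differences of indicators of half-spaces. Hence

$$
\int(1+\operatorname{sgn}u)(1+\operatorname{sgn}v)\,d\rho=0.
$$

Apply this to $u-\frac1n$ and $v-\frac1n$, and let $n\to\infty$. Bounded convergence gives $\rho(\{u>0\}\cap\{v>0\})=0$.

In other words, *the restriction of $\rho$ to any half-space again vanishes on all half-spaces.* Restricting successively to $\{x_1>a_1\},\dots,\{x_d>a_d\}$ shows that $\rho$ vanishes on every orthant $\prod_{i}(a_i,\infty)$. These orthants, together with $\mathbb R^d$, form a $\pi$-system generating the Borel sets. Thus $\rho=0$. $\square$

### A.3 Proof of Theorem 1

For the semi-metric properties it suffices to treat IWRPSW, since $L=1$ gives RPSW. Coupling $\theta^\top X$ with $\eta^\top X$, where $X\sim\mu$, gives

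$$
W_p(\theta\sharp\mu,\eta\sharp\mu)\le\|\theta-\eta\|_2\,\big(\mathbb E\|X\|_2^p\big)^{1/p}.
$$

The same holds for $\nu$. So $w$ is continuous on the sphere, and therefore bounded.

**Non-negativity.** The ratio in (1) is a weighted average of values of $w^p$, with strictly positive weights. Its expectation is thus finite and non-negative.

**Symmetry.** We have $w_{\mu,\nu}=w_{\nu,\mu}$, and this function is even because reflection of $\mathbb R$ preserves $W_p$. Also $P(y-x)=\pm P(x-y)$ for all $x,y$. By (K1), $w(\theta)$ has the same law under $\sigma_{\mu,\nu}$ as under $\sigma_{\nu,\mu}$. The expectations in (1) depend only on this law.

**Identity.** If $\mu=\nu$, then $w\equiv0$ and (1) vanishes.

If $\mu\ne\nu$, Lemma 2 applied to $\mu-\nu$ gives a half-space on which they differ. It is neither $\emptyset$ nor $\mathbb R^d$, so it equals $\{x:\theta^\top x>a\}$ for some unit vector $\theta$, and then $w(\theta)>0$. The set $U=\{w>0\}$ is therefore nonempty, open and symmetric. By (K2), the event $\{\theta_1\in U\}$ has positive probability. The ratio in (1) is positive on this event, so its expectation is positive.

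**Quasi-triangle inequality.** Pointwise, $w_{\mu_1,\mu_2}\le w_{\mu_1,\mu_3}+w_{\mu_3,\mu_2}$. Take norms in $L^p(\sigma_{\mu_1,\mu_2})$ and apply Minkowski's inequality. $\square$

### A.4 Proof of Proposition 1

Let $D$ be either distance, let $e_1,e_2$ be orthonormal, and put

$$
\mu=\tfrac12(\delta_{e_1}+\delta_{-e_1}),\qquad
\nu=\tfrac12(\delta_{e_2}+\delta_{-e_2}),\qquad
\lambda=\delta_{2e_1}.
$$

Set $a=(3/\sqrt5)^p$ and $b=(\sqrt5)^p$, so that $a,b>1$ and $ab=3^p$. For each pair of measures, $w^p$ takes a single value on the normalized paths:

| Pair | Normalized paths | Value of $w^p$ |
|---|---|---|
| $(\mu,\nu)$ | $(\pm e_1\pm e_2)/\sqrt2$ | $0$ |
| $(\nu,\lambda)$ | $(-2e_1\pm e_2)/\sqrt5$ | $(a+b)/2$ |
| $(\mu,\lambda)$ | $-e_1$ | $(1+ab)/2$ |

As $\kappa\to\infty$, the vMF and PS laws concentrate at their location. Since $w$ is continuous, each $w(\theta_l)^p$ converges in probability to the tabulated value. The ratio in (1) is bounded and lies between the least and greatest of these $L$ numbers. Hence $D^p$ converges to the same value.

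Finally, $(1+ab)-(a+b)=(a-1)(b-1)>0$. It follows that $D(\mu,\lambda)>D(\mu,\nu)+D(\nu,\lambda)$ for all large $\kappa$. $\square$

## B. Related Works

**Metric properties of sliced distances.** The definitions and the statement of Theorem 1 belong to Nguyen et al. (2024). Reflection for symmetry and Minkowski's inequality for the quasi-triangle inequality are their arguments, written more compactly here. The continuity estimate in A.3 is standard. It appears in the proof of their Proposition 1; see also Bayraktar and Guo (2019).

**The Cramér–Wold theorem.** The statement of Lemma 2 is classical, and the closest earlier Fourier-free proofs are those of Walther (1997) and Lyons and Zumbrun (2018). With the latter we share the device of integrating half-space indicators against an invariant measure. They use invariance under isometries and obtain a distance potential, which must then be inverted. Invariance under separate rescalings of two coordinates gives the mass of a quadrant directly, so nothing remains to invert. We have not found the argument of A.1–A.2 in the literature.

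**The sign identity.** Writing a sign as a scale-invariant integral is an old idea. Dirichlet's conditionally convergent integral $\int_0^\infty\sin(tu)\,dt/t=\frac\pi2\operatorname{sgn}u$ underlies Lévy's inversion formula (Billingsley, 1995, Section 26). Identity (2) is a two-variable analogue without oscillation. The logarithmic integral defining $c$ is also classical. Up to its boundary, the region in A.1 consists of the pairs $(s,t)$ for which $1,s,t$ are the sides of a triangle. Passare (2007) used its logarithmic area, $c=\pi^2/2$, to solve the Basel problem. Our proof needs only $0<c<\infty$.
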